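# A Short Proof of Fill-Distance Rates for Koopman Approximations over Subsets and Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Kurdila et al. showed that kernel approximations of Koopman operators converge like a power of the fill distance when the samples fill a Lipschitz domain or a compact manifold. Their rates rest on the "many zeros" theorems of scattered data approximation, whose standard proofs combine local polynomial approximation, stable polynomial reproduction and a covering argument. This paper proves the rates without any of these. Hölder continuity on one fixed cone shows that a function with dense zeros is bounded by its top-order seminorm. Rescaling gives the pointwise rate, and integrating gives the Sobolev rates. One argument covers every real smoothness $t>d/2$. Its only analytic inputs are the Sobolev embedding and the interpolation inequality between Sobolev norms.

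**Keywords** Koopman Operator · Reproducing Kernel Hilbert Spaces · Fill Distance · Scattered Zeros

**Mathematics Subject Classification (2020)** 37M99 · 41A25 · 46E22 · 46E35

## 1 Introduction

This paper gives a short proof of the main error estimate of Kurdila, Paruchuri, Powell, Guo, Bobade, Estes and Wang [1]. Let $\Omega$ be a compact Lipschitz domain or a compact Riemannian manifold of dimension $d$. Let $P_n$ be interpolation at a finite set $\Omega_n\subset\Omega$ by a kernel with native space $W^{t,2}(\Omega)$. The estimate compares the Koopman operator $U_fg=g\circ f$ with $U_f^ng=(P_ng)\circ f$:

$$\|U_fg-U_f^ng\|_{f^*(W^{s,2}(\Omega))}\le C\,h^{t-s}\,\|g\|_{W^{t,2}(\Omega)}.$$

Here $h$ is the fill distance of $\Omega_n$ in $\Omega$, and the error is measured in a pullback space.

The rest of this section reviews earlier proofs and outlines ours. Sections 2 and 3 contain the definitions. The estimate is proved in Sections 4.1 and 4.2. Sections 4.3, 4.4 and 5 derive its companions for differentiable kernels, data-dependent approximations and orbital operators.

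### 1.1 Motivation

The interpolation error $u=g-P_ng$ vanishes on $\Omega_n$, and its native norm is at most that of $g$. All the difficulty therefore lies in the many zeros inequality

$$u|_{\Omega_n}=0\quad\Longrightarrow\quad \|u\|_{W^{s,2}(\Omega)}\le C\,h^{t-s}\|u\|_{W^{t,2}(\Omega)}\tag{1}$$

and its pointwise versions, which are quoted as Theorems 10–13 of [1]. A simpler proof of the Koopman estimate has to be a simpler proof of (1). It must allow boundaries, fractional $t$, and $t$ arbitrarily close to $d/2$.

### 1.2 Most Relevant Earlier Work

The standard approach to (1) goes back to Duchon [2] and Madych and Potter [3]. Narcowich, Ward and Wendland [4] treat fractional orders in three stages:

1. A fractional Bramble–Hilbert lemma approximates $u$ locally by a polynomial.
2. A norming set argument, based on Markov's inequality, controls that polynomial by its values at the samples.
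3. The local estimates are summed over a cover whose pieces have controlled shape and overlap.

Arcangéli, López de Silanes and Torrens [5] enlarge the range of indices, again using polynomials and a cover. Manifold versions are due to Hangelbroek, Narcowich and Ward [6] and to Fuselier and Wright [7]. Davydov [8] replaces the second stage by a duality argument and keeps the first. Later work on Koopman operators [9, 10] and on kernel methods over manifolds [11] takes estimates of this kind as an input.

Two earlier ideas are closest to ours. The first is the norming set argument of Jetter, Stöckler and Ward [12]: a polynomial varies by at most half of its maximum between a point and a sufficiently near sample. Lemma 1 below applies this reasoning to the Sobolev function itself, with the Sobolev embedding in place of Markov's inequality.

The second is Pesenson's use of an interpolation inequality to absorb derivatives of intermediate order [13, Lemma 4.1]. His proof also avoids polynomial reproduction. It concerns closed manifolds and orders $t=2k$ with $k>d-1$, and it uses Taylor expansions about the samples, a cover of bounded multiplicity and elliptic regularity.

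Rescaling from a reference set and transferring estimates through charts are standard devices, used for example in [2, 7].

### 1.3 Strategy of this Paper

On a fixed cone, the Sobolev embedding gives

$$|v(y)-v(z)|\le A|y-z|^\alpha\big(\sup|v|+|v|_t\big),$$

where $|v|_t$ is the top-order seminorm. If each $y$ is close enough to a zero $z$, the term $\sup|v|$ can be absorbed on the left, leaving $\sup|v|\le|v|_t$.

The size of $\alpha$ has no effect on the final rate, which comes entirely from the scaling of $|v|_t$. We place a copy of the cone, of size comparable to $h$, at every point of the domain. This gives a pointwise bound that can be integrated directly. No polynomial is constructed, and the domain is never divided into small pieces.

### 1.4 A Review of the Results

The rates are known, and the contribution is their proof. Theorem 1 is the main estimate. It contains Theorems 3, 5 and 6 of [1], and it allows every real $s\in[0,t]$. Theorems 2 and 3 recover Theorems 4 and 7 of [1], respectively. Theorem 4 recovers Theorems 8 and 9 of [1]. No result of [1] is used.

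## 2 Definitions and Background

### 2.1 Notation and Symbols

We write $a\lesssim b$ when $a\le Cb$ with $C$ depending only on the underlying sets, the kernels and the smoothness indices. We write $a\approx b$ when both $a\lesssim b$ and $b\lesssim a$. The open Euclidean ball is $B(x,r)$, and $\|u\|_{\infty,G}=\sup_G|u|$. The array of all $d^m$ partial derivatives of order $m$ is $\nabla^mu$. Its Euclidean norm $|\nabla^mu|$ is invariant under orthogonal changes of variables.

### 2.2 RKH Spaces and Interpolation

Let $H$ be the reproducing kernel Hilbert (RKH) space, or native space, of a kernel $\mathfrak K$ on a set $\Omega$. For a finite set $\Omega_n\subset\Omega$, let $P_n$ be the orthogonal projection onto the span of the functions $\mathfrak K(\xi,\cdot)$ with $\xi\in\Omega_n$. Orthogonality and the reproducing property give

$$(g-P_ng)|_{\Omega_n}=0,\qquad \|g-P_ng\|_H\le\|g\|_H,\qquad \|P_ng\|_H\le\|g\|_H.\tag{2}$$

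### 2.3 Sobolev Spaces

Let $G\subset\mathbb R^d$ be open. Write $t=m+\sigma>0$ with $m$ an integer and $0\le\sigma<1$, and put

$$e_{u,G}(y)=\begin{cases}|\nabla^mu(y)|^2,&\sigma=0,\\[4pt] \displaystyle\int_G\frac{|\nabla^mu(y)-\nabla^mu(z)|^2}{|y-z|^{d+2\sigma}}\,dz,&\sigma>0.\end{cases}$$

With $\|\cdot\|_{0,G}$ the $L^2$ norm, the seminorm and norm of $W^{t,2}(G)$ are

$$|u|_{t,G}^2=\int_Ge_{u,G}(y)\,dy,\qquad \|u\|_{t,G}^2=\|u\|_{\lceil t\rceil-1,G}^2+|u|_{t,G}^2.$$

If $R$ is orthogonal and $v(y)=u(x+rRy)$, a change of variables gives

$$|v|_{t,G}^2=r^{2t-d}\,|u|_{t,\,x+rRG}^2.\tag{3}$$

Now let $G$ be bounded with Lipschitz boundary. The spaces above then agree, with equivalent norms, with the interpolation spaces used in [1]; see [14, Chapter 14]. We use three textbook facts [15, 16]. Appendix A recalls why the first two hold.

**(E) Embedding.** If $t>d/2$, then $W^{t,2}(G)$ embeds continuously in the Hölder space $C^{0,\alpha}(\overline G)$ for some $\alpha\in(0,1)$. We always take the continuous representative.

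**(I) Interpolation.** If $0\le s\le t$, then $\|u\|_{s,G}\lesssim\|u\|_{0,G}^{1-s/t}\|u\|_{t,G}^{s/t}$.

**(C) Cone condition.** There are $r_0>0$ and a cone
$$K=\{y\in\mathbb R^d:\ |y|<1,\ y_1>|y|\cos\theta\},\qquad 0<\theta<\pi/2,$$
such that each $x\in G$ has an orthogonal matrix $R_x$ with $x+rR_xK\subset G$ for all $0<r\le r_0$.

The cone $K$ is bounded, open and convex. It is therefore Lipschitz, and (E) and (I) hold on it too.

On a compact manifold $M$ without boundary, we fix finitely many parametrizations $\psi_j:B(0,2)\to M$ such that the sets $\psi_j(B(0,1))$ cover $M$. For smooth $M$, the usual description of $W^{s,2}(M)$ in charts is

$$\|u\|_{s,M}^2\approx\sum_j\|u\circ\psi_j\|_{s,B(0,1)}^2,\qquad s\ge0.\tag{4}$$

## 3 Dynamical Systems and Koopman Operators

### 3.1 Discrete and Continuous Time

For any set $S$ and any map $f:S\to\Omega$, define

$$U_fg=g\circ f,\qquad U_f^ng=(P_ng)\circ f.$$

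When $S=\Omega$, this is the Koopman operator of the recursion $\phi_{i+1}=f(\phi_i)$. When $S$ is a time interval and $f=\phi$ is a trajectory, it is the orbital Koopman operator $\mathcal U_\phi$ of [1].

Errors are measured by

$$\|w\|_{f^*(W^{s,2}(\Omega))}=\inf\big\{\|q\|_{s,\Omega}:\ q\in W^{s,2}(\Omega)\cap C(\Omega),\ q\circ f=w\big\}.\tag{5}$$

For $s>d/2$ this is the pullback norm of [1], and (E) gives $\|w\|_{\infty,S}\lesssim\|w\|_{f^*(W^{s,2}(\Omega))}$. For $s\le d/2$ it is still a seminorm. This gives a meaning to the endpoint $s=d/2$ admitted in [1, Theorem 6].

### 3.2 Samplings and Fill Distances

**Assumption A.** The set $\Omega$ is either the closure of a bounded open set $G\subset\mathbb R^d$ with Lipschitz boundary, or a smooth, compact, connected Riemannian manifold of dimension $d\ge1$ without boundary. For some real $t>d/2$, the native space $H$ equals $W^{t,2}(\Omega)$ with an equivalent norm.

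In the first case $W^{s,2}(\Omega)$ means $W^{s,2}(G)$. The kernel may be defined intrinsically or by restriction from an ambient space. The fill distance is

$$h=h_{\Omega_n,\Omega}=\sup_{x\in\Omega}\min_{\xi\in\Omega_n}\operatorname{dist}(x,\xi),$$

where the distance is Euclidean in the first case and geodesic in the second.

We say that a continuous function has *$\delta$-dense zeros* in an open subset of $\mathbb R^d$ if it vanishes somewhere in every closed ball of radius $\delta$ contained in that set. This property passes to open subsets.

## 4 Approximations of the Koopman Operator $U_f$

### 4.1 Functions with Dense Zeros

Fix a bounded Lipschitz open set $G\subset\mathbb R^d$, its cone $K$ from (C), and $t>d/2$.

**Lemma 1** *There is $\rho>0$ such that every $v\in W^{t,2}(K)$ with $\rho$-dense zeros in $K$ satisfies $\|v\|_{\infty,K}\le|v|_{t,K}$.*

*Proof* Since $\lceil t\rceil-1<t$, (I) and Young's inequality give

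$$\|v\|_{t,K}\le\|v\|_{\lceil t\rceil-1,K}+|v|_{t,K}\le\tfrac12\|v\|_{t,K}+C\|v\|_{0,K}+|v|_{t,K}.$$

Thus $\|v\|_{t,K}\lesssim\|v\|_{\infty,K}+|v|_{t,K}$. By (E), there is a constant $A$ such that

$$|v(y)-v(z)|\le A|y-z|^\alpha\big(\|v\|_{\infty,K}+|v|_{t,K}\big),\qquad y,z\in K.\tag{6}$$

Fix a closed ball $B_0\subset K$ of radius $a>0$. Choose $\lambda\in(0,1)$ with $A(2\lambda)^\alpha\le\frac12$, and set $\rho=\lambda a$.

For $y\in K$, the ball $(1-\lambda)y+\lambda B_0$ has radius $\rho$ and lies in $K$ by convexity. It therefore contains a zero $z$ of $v$, and $|y-z|\le2\lambda$. By (6),

$$|v(y)|\le\tfrac12\|v\|_{\infty,K}+\tfrac12|v|_{t,K}.$$

Take the supremum over $y$, which is finite by (E). ∎

**Proposition 1** *If $u\in W^{t,2}(G)$ has $\delta$-dense zeros in $G$ and $0<\delta\le\rho r_0$, then*

$$\|u\|_{\infty,G}\lesssim\delta^{t-d/2}\|u\|_{t,G},\qquad \|u\|_{s,G}\lesssim\delta^{t-s}\|u\|_{t,G}\quad(0\le s\le t).$$

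*Proof* Put $r=\delta/\rho\le r_0$ and fix $x\in G$. The cone $x+rR_xK$ lies in $G\cap B(x,r)$, and $v(y)=u(x+rR_xy)$ has $\rho$-dense zeros in $K$. Since $0\in\overline K$, Lemma 1 and (3) give

$$|u(x)|^2=|v(0)|^2\le|v|_{t,K}^2\le r^{2t-d}\int_{G\cap B(x,r)}e_{u,G}(y)\,dy.\tag{7}$$

The integral is at most $|u|_{t,G}^2$, which proves the first bound.

Next integrate the two ends of (7) over $x\in G$. For fixed $y$, the points $x$ with $|x-y|<r$ have measure at most $(2r)^d$. Tonelli's theorem gives

$$\|u\|_{0,G}^2\le2^d\,r^{2t}\,|u|_{t,G}^2.$$

Substituting this into (I) proves the second bound. ∎

### 4.2 The Approximations $U_f^n$ over Subsets and Manifolds

**Theorem 1** *Under Assumption A there is $h_\Omega>0$ with the following property. For every finite $\Omega_n\subset\Omega$ with $h\le h_\Omega$, every map $f:S\to\Omega$, every $g\in W^{t,2}(\Omega)$ and every real $s\in[0,t]$,*

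$$\|U_fg-U_f^ng\|_{f^*(W^{s,2}(\Omega))}\lesssim h^{t-s}\|g\|_{t,\Omega},\tag{8}$$

$$\|U_fg-U_f^ng\|_{\infty,S}\lesssim h^{t-d/2}\|g\|_{t,\Omega}.\tag{9}$$

*The constants do not depend on $S$, $f$, $g$ or $\Omega_n$.*

*Proof* Let $u=g-P_ng$, so that $U_fg-U_f^ng=u\circ f$. By (2), $u$ vanishes on $\Omega_n$ and $\|u\|_{t,\Omega}\lesssim\|g\|_{t,\Omega}$. The left side of (8) is at most $\|u\|_{s,\Omega}$ by (5), and the left side of (9) is at most $\|u\|_{\infty,\Omega}$.

If $\Omega=\overline G$, every closed ball of radius $h$ centered in $G$ contains a sample. Proposition 1 with $\delta=h$ gives both estimates.

If $\Omega$ is a manifold, compactness gives $L$ such that $|w|\le L\,|D\psi_j(y)w|$ for all $j$, all $|y|\le1$ and all $w\in\mathbb R^d$. Consider a closed ball in $B(0,1)$ with center $y$ and radius $2Lh$. A curve starting at $\psi_j(y)$ needs length at least $2h$ to leave the image of this ball, so the image contains a sample. Hence $u\circ\psi_j$ has $2Lh$-dense zeros in $B(0,1)$. For small $h$, apply Proposition 1 to each $u\circ\psi_j$. Summing by (4) gives (8), and taking the maximum over $j$ gives (9). ∎

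This completes the proof of the main estimate. The remaining results are variants and consequences.

### 4.3 The Approximations $U_f^n$ for Differentiable Kernels

The argument of Lemma 1 also works when the native space is not a Sobolev space.

**Theorem 2** *Let $k\ge1$ be an integer, and let $\Omega$ be a compact, connected $C^\ell$ Riemannian manifold without boundary, where $\ell\ge2k$. Suppose that $\mathfrak K\in C^{2k}(\Omega\times\Omega)$. Then, for sufficiently small $h$, all $g\in H$ and all $f:S\to\Omega$,*

$$\|U_fg-U_f^ng\|_{\infty,S}\lesssim h^k\|g\|_H.$$

*Proof* On the convex set $K$, the inclusion $C^k(\overline K)\subset C^{k-1}(\overline K)$ is compact by the Arzelà–Ascoli theorem. Ehrling's lemma gives $\|v\|_{C^{k-1}}\le\frac12\|v\|_{C^k}+C\|v\|_{\infty,K}$, where $\|v\|_{C^k}=\|v\|_{C^{k-1}}+\|\nabla^kv\|_{\infty,K}$. By the mean value theorem, (6) therefore holds for $v\in C^k(\overline K)$ with $\alpha=1$ and with $\|\nabla^kv\|_{\infty,K}$ in place of $|v|_{t,K}$.

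The rest of the proof of Lemma 1 is unchanged. The rescaling in (7) then gives

$$\|w\|_{\infty,B(0,1)}\lesssim\delta^k\|\nabla^kw\|_{\infty,B(0,1)}$$

for small $\delta$ and every $w\in C^k(\overline{B(0,1)})$ with $\delta$-dense zeros.

Apply this to $w=(g-P_ng)\circ\psi_j$ with $\delta=2Lh$. This function lies in the native space of the $C^{2k}$ kernel $\kappa(y,z)=\mathfrak K(\psi_j(y),\psi_j(z))$ on $B(0,2)$, with norm at most $\|g\|_H$. The reproducing property for derivatives [17, Corollary 4.36] says that $w$ is $C^k$ and that

$$|\partial^\beta w(y)|^2\le\|g\|_H^2\,(\partial_y^\beta\partial_z^\beta\kappa)(y,y),\qquad|\beta|\le k.$$

Hence $\|\nabla^kw\|_{\infty,B(0,1)}\lesssim\|g\|_H$. Taking the maximum over $j$ finishes the proof. ∎

### 4.4 Data-Dependent Approximations

Suppose that $f:\Omega\to\Omega$ and that $U_fH\subseteq H$. The operator $\mathfrak U_f^n=P_nU_fP_n$ depends on $f$ only through its values on $\Omega_n$. The deduction below is standard; compare [9] and [10, Lemma 2.3].

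**Theorem 3** *Suppose that Assumption A holds and $U_fH\subseteq H$. Then $U_f$ is bounded on $H$, and for $h\le h_\Omega$ and $g\in H$,*

$$\|U_fg-\mathfrak U_f^ng\|_{\infty,\Omega}\lesssim\big(1+\|U_f\|_{H\to H}\big)\,h^{t-d/2}\|g\|_{t,\Omega}.$$

*Proof* Convergence in $H$ implies pointwise convergence, so $U_f$ has a closed graph and is bounded. Write

$$U_fg-\mathfrak U_f^ng=(U_fg-U_f^ng)+(I-P_n)U_fP_ng.$$

The first term is bounded by (9). For the second, use (9) with the identity map and the observable $U_fP_ng$, whose $H$-norm is at most $\|U_f\|_{H\to H}\|g\|_H$. ∎

Since $h^{t-d/2}\lesssim h^{t-s}$ for $s\ge d/2$, this gives the bound of [1, Theorem 7]. As in that statement, the constant is chosen after $f$ is fixed.

## 5 Approximation of the Orbital Koopman Operator

Theorems 1 and 2 place no restriction on $S$, so they already apply to $\mathcal U_\phi$. It remains to treat approximations in which the trajectory, or the map $f$, is itself interpolated.

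Let $\Omega\subset\mathbb R^d$ be a domain satisfying Assumption A. Suppose that $\mathfrak K$ is the restriction of a kernel on a set $\Omega'$ with $\Omega\subseteq\Omega'\subseteq\mathbb R^d$, whose native space embeds continuously in the Lipschitz functions on $\Omega'$. The choice $\Omega'=\Omega$ is allowed.

Let $S\subset\mathbb R^p$ be a second domain, with its own kernel, satisfying Assumption A with order $\tau>p/2$. Let $Q_n$ denote componentwise kernel interpolation at a finite subset of $S$ with fill distance $\eta$.

**Theorem 4** *Let $f\in W^{\tau,2}(S)^d$ take values in $\Omega$, let $g\in H$, and let $h$ and $\eta$ be sufficiently small. At every $x\in S$ with $(Q_nf)(x)\in\Omega'$,*

$$\big|g(f(x))-(P_ng)\big((Q_nf)(x)\big)\big|\lesssim\big(h^{t-d/2}+\eta^{\tau-p/2}\|f\|_{\tau,S}\big)\|g\|_{t,\Omega}.$$

*Proof* The kernel expansion of $P_ng$ has the same native norm over $\Omega'$ as over $\Omega$. By (2), its Lipschitz constant on $\Omega'$ is $\lesssim\|g\|_H$. Apply (9) on $S$, with the identity map, to each component of $f$. This gives

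$$\big|(P_ng)(f(x))-(P_ng)\big((Q_nf)(x)\big)\big|\lesssim\eta^{\tau-p/2}\|f\|_{\tau,S}\|g\|_H.\tag{10}$$

Now add the bound (9) for $|g(f(x))-(P_ng)(f(x))|$. ∎

The condition on $(Q_nf)(x)$ only ensures that the approximation is defined, and it is automatic when $\Omega'=\mathbb R^d$. Inequality (10) uses no regularity of $\Omega$. Taking $S=\Omega$ gives [1, Theorem 8]. Taking $S$ to be a compact time interval and $f=\phi$ gives [1, Theorem 9].

## 6 Conclusions

The Sobolev and pointwise rates of [1] follow from the single local inequality (7), which is Hölder continuity on a cone, rescaled to the spacing of the samples. The fractional order enters only through the definition of $e_{u,G}$. Boundary and interior points are treated alike. The polynomial approximation, polynomial reproduction and covering steps of the standard proof are all unnecessary for these estimates.

## A Sobolev Spaces

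We recall the proofs of (E) and (I) to show that they involve no sampling theory. A bounded Lipschitz open set $G$ has a linear extension operator $\mathcal E$ that is bounded from $W^{s,2}(G)$ to $W^{s,2}(\mathbb R^d)$ for all $s\ge0$. This is Stein's theorem for integer $s$ [18, Chapter VI], and the other orders follow by interpolation. For $w=\mathcal Eu$ we thus have

$$\|u\|_{s,G}^2\approx\int_{\mathbb R^d}(1+|\omega|^2)^s|\widehat w(\omega)|^2\,d\omega.$$

Hölder's inequality applied to this integral gives (I).

For (E), take $0<\alpha<\min\{1,t-d/2\}$. The Cauchy–Schwarz inequality gives $\int(1+|\omega|^\alpha)|\widehat w(\omega)|\,d\omega\lesssim\|u\|_{t,G}$. The claim follows from Fourier inversion and the bound $|e^{iy\cdot\omega}-e^{iz\cdot\omega}|\le2|y-z|^\alpha|\omega|^\alpha$.
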